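# Asymmetry Identifies Peer Effects and the Network from Outcomes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friends may behave alike because they influence one another or because they were alike to begin with. Standard methods separate these explanations by using exogenous variation or by restricting the dependence among unobservables. This paper shows that neither is needed when conformity is asymmetric. We study the model of Houndetoungan and Lambotte (2026) with no covariates, an unobserved and possibly endogenous network, and arbitrarily dependent unobservables whose density is positive, smooth, and nowhere flat. The distribution of outcomes identifies the peer effects and every link if and only if conformity is asymmetric and someone has a friend of a friend. For generic densities, the entire social comparison function is identified nonparametrically. Identification comes from ties between friends, where asymmetry leaves jumps and kinks in the outcome density that smooth confounding cannot imitate. We also construct an estimator whose rate of convergence does not depend on network size, and show that this rate cannot be improved in general.

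## 1 Introduction

People resemble their friends, and policy depends on how much of this resemblance is caused by influence. Three obstacles make this hard to measure. Friends affect each other simultaneously (Manski, 1993). They share unobserved shocks and select each other on unobserved traits (Shalizi and Thomas, 2011). Finally, the researcher often does not know who influences whom. In the linear model with unrestricted unobservables, these obstacles are fatal: whatever peer effects can explain, correlated unobservables can explain equally well.

Houndetoungan and Lambotte (2026), henceforth HL, propose a model in which people conform with strength $\beta^h$ to friends above them and with strength $\beta^l$ to friends below them. They find large asymmetries and show that these matter for targeting. Their identification result requires an observed network, exogeneity of that network and of the covariates, and a high-level rank condition. In their analysis, asymmetry adds a second endogenous regressor that needs its own instrument.

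In this paper, we show that asymmetry makes instruments unnecessary. Suppose that only outcomes are observed and that unobservables have an unknown joint density that is positive, smooth, and nowhere flat. Then $\beta^l$, $\beta^h$, and the whole weighted, directed network are point identified **if and only if** $\beta^h\neq\beta^l$ and someone has a friend of a friend. Complete groups of three or more, the classic setting of the reflection problem, qualify. The result does not rest on quadratic preferences. Under a generic condition on the density, we identify the response to an outcome gap of any size, without a functional form.

The argument has two parts. First, when a friend overtakes an individual, the slope of her best response changes. This acts like a shock to her equation alone, and the outcome density on the two sides of the tie reveals how the whole network responds to it. Second, we show that these responses determine the game. Any competing game must obtain its first-order conditions by locally recombining the true ones. The weights it places on other people's equations must all have the same sign, while the weights on two linked people must offset each other. A single friend of a friend then forces them to vanish.

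The same approach covers comparison functions that differ across links, and outcomes measured on an unknown scale. It also leads to an estimator. If the density has $r$ derivatives, the HL parameters and the network can be estimated from $M$ outcome vectors at rate $M^{-(r-1)/(2r+1)}$. This is the rate for a derivative in one dimension, although the unknown density has one argument per individual. A matching lower bound holds in complete groups.

Our main contribution is to the literature on the identification of social interactions. Existing approaches use exogenous characteristics of indirect friends (Bramoullé et al., 2009), variance restrictions (Graham, 2008), or models of link formation (Goldsmith-Pinkham and Imbens, 2013; Johnsson and Moon, 2021). Unobserved links are handled with exogenous covariates (Lewbel et al., 2023; de Paula et al., 2025). That nonlinearity can help is well known (Brock and Durlauf, 2007), but recent nonlinear models of continuous outcomes still rely on instruments (Boucher et al., 2024; Herstad et al., 2026; Tchuente, 2026).

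We also build on the study of nonlinear simultaneous equations, where differentiating the change-of-variables formula is standard (Matzkin, 2008). Two results are closest to the first part of our argument. Kivva et al. (2022) identify piecewise affine maps up to an affine transformation when latent variables follow a Gaussian or similar analytic mixture. Duffy and Mavroeidis (2026) identify nonlinear, possibly kinked, systems up to an orthogonal transformation when shocks are independent of the regressors. We need neither restriction. We also remove the remaining linear transformation, which in our setting is the reflection problem itself. The idea of reading behavior from jumps and kinks at a threshold comes from McCrary (2008) and Card et al. (2015). Here the threshold is another player's equilibrium action.

Section 2 describes the game. Section 3 states the results on identification and estimation, and Section 4 concludes. Proofs are in the Appendix.

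## 2 Microfoundations

### 2.1 Asymmetric Social Comparison

There are $n\ge2$ individuals. Individual $i$ has productivity $\alpha_i$, chooses $y_i\in\mathbb R$ under complete information, and receives
$$
U_i(y)=\alpha_iy_i-\frac{y_i^2}{2}-\sum_{j\ne i}\int_0^{y_j-y_i}\phi_{ij}(t)\,dt .
$$
We call the family $(\phi_{ij})$ the *structure*. Except in Proposition 5, all structures have the form
$$
\phi_{ij}=g_{ij}\,\phi .
$$
The network $G=[g_{ij}]$ is any nonnegative matrix with zero diagonal, and $j$ is a *friend* of $i$ if $g_{ij}>0$. The *comparison function* $\phi$ gives the pull exerted by a friend who is $t$ units ahead. Only the products $g_{ij}\phi$ matter. If they are not all zero, any scale normalization of $G$, such as row normalization, separates the two factors.

**Assumption 1.** Each $\phi_{ij}$ is continuous, vanishes at zero, and is twice continuously differentiable on $(-\infty,0]$ and on $[0,\infty)$. There are constants $c_{ij}\ge0$ such that $\phi_{ij}'\ge-c_{ij}$ and $\sum_jc_{ij}<1/2$ for every $i$.

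Let $\beta^l=\phi'(0-)$ and $\beta^h=\phi'(0+)$. Conformity is *asymmetric* if $\beta^h\ne\beta^l$. The *HL model* is the case
$$
\phi(t)=\beta^l\min(t,0)+\beta^h\max(t,0).
$$
For a row-normalized network, Assumption 1 then reduces to HL's condition $\beta^l,\beta^h>-1/2$. In particular, it permits anti-conformity.

### 2.2 Equilibrium

The first-order conditions are $T(y)=\alpha$, where
$$
T_i(y)=y_i-\sum_{j\neq i}\phi_{ij}(y_j-y_i). \tag{1}
$$
We write $e_i$ for the $i$-th unit vector and $\mathbf 1$ for the vector of ones. Note that $T(y+s\mathbf 1)=T(y)+s\mathbf 1$.

A *cell* is the set of outcome vectors with a given strict ranking. Two cells are *adjacent* if their rankings differ by a swap of two consecutive individuals. The *facet* between them is the set where these two are tied and all other inequalities remain strict. On each cell $\mathcal C$, the Jacobian $J_{\mathcal C}(y)$ of $T$ is continuously differentiable up to the boundary.

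**Proposition 1.** *Under Assumption 1, $T$ is a bijection with a Lipschitz inverse, $\det J_{\mathcal C}>0$ on the closure of every cell, and $T^{-1}(\alpha)$ is the unique Nash equilibrium.*

This is a routine extension of HL's uniqueness result, proved in Appendix A.1.

## 3 Econometric Framework

### 3.1 Econometric Model

The researcher knows the distribution of $y=T^{-1}(\alpha)$ given each value $x\in\mathcal X$ of some covariates. The set $\mathcal X$ may be a single point, in which case there are no covariates. Neither the structure nor the distribution of $\alpha$ is known.

This covers two kinds of data. In the first, one group is observed repeatedly and its fixed network is unobserved, as in de Paula et al. (2025). In the second, many groups are observed together with their networks, as in HL, and all statements are conditional on the network.

**Assumption 2.** For each $x$, the vector $\alpha$ has a positive, continuously differentiable density $f(\cdot\mid x)$ on $\mathbb R^n$.

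No independence or moment restriction is imposed. Covariates may be endogenous and may have arbitrary own and contextual effects.

Two pairs $(T,f)$ and $(\tilde T,\tilde f)$ satisfying Assumptions 1 and 2 are *equivalent* if they generate the same distribution of outcomes for every $x$. The structure is *point identified* if every equivalent pair has $\tilde\phi_{ij}=\phi_{ij}$ for all $i,j$. We need one nondegeneracy condition on the true density.

**Assumption 3.** One of the following holds.

(i) The true and competing structures belong to the HL model, and for some $x$ the density $f(\cdot\mid x)$ is not constant on any line segment.

(ii) For a dense set of points $y$ in each facet, the vectors $\nabla\log f(T(y)+s\mathbf 1\mid x)$, with $s\in\mathbb R$ and $x\in\mathcal X$, do not all lie in one affine hyperplane.

To see what is allowed, let $\alpha=u+\varepsilon$. The latent vector $u$ may have any distribution and may determine the network in any way. Let $\varepsilon$ be independent of $(u,G)$ and normal, with an unknown nonsingular covariance matrix. Given $G$, the density of $\alpha$ is positive, analytic, and vanishes at infinity. It therefore satisfies Assumption 2 and the density condition in Assumption 3(i).

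Assumption 3(ii) is used when $\phi$ is nonparametric. It resembles the variability condition of Hyvärinen et al. (2019), without their conditional independence. It holds if $\alpha\mid x\sim N(\mu(x),\Sigma)$ and the means $\mu(x)$ do not lie in an affine hyperplane.

Even without covariates, Assumption 3(ii) is generic. At a given $y$, it survives small $C^1$ perturbations of $f$. It can also be created by an arbitrarily small one, which need only alter the gradient at $n+1$ points. Since countably many $y$ suffice, it holds on a countable intersection of open and dense sets of densities.

### 3.2 Identification

On a cell $\mathcal C$, the density of outcomes is
$$
p(y\mid x)=f(T(y)\mid x)\det J_{\mathcal C}(y). \tag{2}
$$
Consider a facet where $i$ and $j$ are tied. Use the subscripts $+$ and $-$ for limits from the sides $y_j>y_i$ and $y_j<y_i$, and let $\nu=e_j-e_i$. Equation (1) gives
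$$
Q:=J_-^{-1}J_+=I+q\nu^\top,\qquad q=-(\beta^h-\beta^l)\,J_-^{-1}(g_{ij}e_i+g_{ji}e_j). \tag{3}
$$
The vector $q$ is proportional to the equilibrium response to a productivity shock that hits only $i$ and $j$. One would ordinarily need an experiment to learn it. Here it determines how the level and slope of $p$ change across the facet.

For example, suppose that $j$ is a friend of $i$ but not conversely, and let $v=J_-^{-1}e_i$. The unknown density cancels from the ratio
$$
\frac{p_+}{p_-}=1+(\beta^h-\beta^l)\,g_{ij}(v_i-v_j).
$$
Strict diagonal dominance of $J_-$ implies $v_i>|v_j|$. The density therefore jumps in the direction of the asymmetry, whatever the confounding. In a complete group with equal weights there is no jump, and the information is in the slopes.

The next result collects the information in all ties. Let $DT(y;h)$ be the one-sided derivative of $T$ at $y$ in direction $h$.

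**Proposition 2.** *Under Assumptions 1–3, every equivalent pair has the same matrix $Q$ at every point of every facet. Moreover, for each $y\in\mathbb R^n$ there is a matrix $B(y)$ with $B(y)\mathbf 1=\mathbf 1$ such that*
$$
D\tilde T(y;h)=B(y)\,DT(y;h)\quad\text{for all }h\in\mathbb R^n. \tag{4}
$$

The proof is in Appendix A.2. Where both maps are differentiable, (4) says nothing. At ties, $DT(y;h)$ is nonlinear in $h$, and (4) restricts $B(y)$.

We say that *someone has a friend of a friend* if $g_{km}>0$ and $g_{mj}>0$ for three distinct individuals $k,m,j$. In contrast with the intransitivity condition of Bramoullé et al. (2009), $j$ may also be a friend of $k$. Our main result is the following.

**Proposition 3.** *Let Assumptions 1–3 hold. If $\beta^h\ne\beta^l$ and someone has a friend of a friend, the structure is point identified. Thus the distribution of outcomes determines $G$ and $\phi$, up to their common scale normalization, and the joint distribution of $\alpha$.*

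The proof is in Appendix A.3. We first apply (4) where everyone is tied, which yields $G$, $\beta^l$, and $\beta^h$. We then move one individual a distance $t$ from the others, which yields $\phi'(t)$. Competing structures need not be asymmetric or have any links. In particular, the hypothesis that friends are merely similar is refuted.

Proposition 3 supplies everything that HL's planner needs. In a group with outcomes $y$, productivities are $T(y)$, and a treatment vector $a$ leads to outcomes $T^{-1}(T(y)+a)$. The effect of every allocation is therefore identified, and so is the set of optimal allocations.

Neither hypothesis of Proposition 3 can be dropped.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(i) If $\phi$ is twice continuously differentiable on $\mathbb R$, then every other such structure satisfying Assumption 1 is part of an equivalent pair. This includes the structure with no peer effects.*

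*(ii) In the HL model, if nobody has a friend of a friend, a continuum of HL structures are part of equivalent pairs.*

*Consequently, under Assumption 3(i), the HL model is point identified if and only if $\beta^h\neq\beta^l$ and someone has a friend of a friend.*

The proof is in Appendix A.4. Within the HL family, on any network with a friend of a friend, the standard symmetric model is exactly the case in which influence cannot be separated from confounding.

### 3.3 Heterogeneous Links and Unknown Scales

People need not react to all friends in the same way. We now let each $\phi_{ij}$ be a separate unknown function, which is zero when there is no link. Define $d_{ij}=\{\phi_{ij}'(0+)-\phi_{ij}'(0-)\}/2$.

**Proposition 5.** *Let Assumptions 1, 2, and 3(ii) hold, with link-specific functions in both the true and competing structures. Fix $k$. If the vectors $d_{ij}e_i+d_{ji}e_j$ with $i,j\ne k$ span a space of dimension $n-1$, then $\phi_{kj}$ is point identified for every $j$.*

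The proof is in Appendix A.5. The condition involves only other people, so $k$'s own responses may be symmetric. It holds if everyone other than $k$ has an asymmetric, unreciprocated link to someone other than $k$.

It also holds for every $k$ in a complete group with $n\ge4$ in which all $d_{ij}$ have the same strict sign. Indeed, take a vector orthogonal to the listed vectors. Any two of its coordinates other than the $k$-th have opposite signs or are both zero. With at least three such coordinates, all are zero.

A different concern is that apparent asymmetry may reflect the units in which outcomes are recorded, a problem emphasized in another context by Bond and Lang (2019). In HL's application, the estimate of $\beta^h-\beta^l$ is positive for the three outcomes with means near the bottom of their range. It is negative for the one with a mean near the top. Ties do not depend on units, and this gives the following result.

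**Proposition 6.** *Suppose that only $(\tau(y_1),\dots,\tau(y_n))$ is observed, where $\tau$ is unknown, twice continuously differentiable, and has $\tau'>0$. Let the hypotheses of Proposition 3 hold, with Assumption 3(ii) satisfied using $s=0$ alone. Then all products $\beta^lg_{ij}$ and $\beta^hg_{ij}$ are point identified. Within the HL model, $\tau$ is also identified up to an affine change of its argument.*

The proof is in Appendix A.6.

### 3.4 Estimation

We return to the HL model without covariates. The data are $M$ independent outcome vectors, and the parameter is $\theta=(\beta^lg_{ij},\beta^hg_{ij})_{i\ne j}$. Let $f_0$ be the density proportional to $(1+\|a\|^2)^{-(n+1)/2}$.

**Assumption 4.** The parameter lies in a known compact set $\Theta$ of HL structures satisfying Assumption 1. For an integer $r\ge2$ and a constant $L$, the density $f$ and its partial derivatives up to order $r$ are continuous and bounded in absolute value by $Lf_0$.

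The estimator has two steps. For each facet $F$, we estimate the matrix $Q_F$ in (3) by least squares from one-sided kernel averages. These averages smooth only over the gap between the two tied individuals. Appendix A.7 gives the formulas. We then set
$$
\hat\theta\in\arg\min_{\tilde\theta\in\Theta}\sum_F\big\|J_+(\tilde\theta)-J_-(\tilde\theta)\hat Q_F\big\|. \tag{5}
$$
Let $\epsilon_M=M^{-(r-1)/(2r+1)}$.

**Proposition 7.** *(i) Let Assumptions 1, 2, 3(i), and 4 hold. If $\beta^h\ne\beta^l$ and someone has a friend of a friend, then $\hat\theta-\theta=O_p(\epsilon_M)$. Likewise, $\hat\theta-\theta_M=O_p(\epsilon_M)$ along any sequence $(\theta_M,f_M)$ satisfying these assumptions with fixed $L$ and $\Theta$, such that $\theta_M\to\theta$ and $f_M\to f$ uniformly.*

*(ii) Let $n\ge3$, let $g_{ij}=1/(n-1)$ for all $i\neq j$, let $\beta^l\neq\beta^h$ exceed $-1/2$, and let $f=f_0$. For suitable $L$ and $\Theta$, there are such a sequence, with the same network, and a constant $c>0$ with the following property. For large $M$, every estimator has error at least $c\epsilon_M$ with probability at least $1/4$ under either $(\theta,f)$ or $(\theta_M,f_M)$.*

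The proofs are in Appendices A.7 and A.8. In the worst case, observing the network does not improve the rate. Part (i) also implies that thresholding $\hat\theta$ at $\sqrt{\epsilon_M}$ recovers the exact set of directed links with probability tending to one.

## 4 Conclusion

This paper shows that the direction of social comparison is a source of identification. When people respond differently to friends just above and just below them, ties reveal the equilibrium responses that an experiment would measure. One friend of a friend is then enough to recover the network, the comparison function, and the effect of any targeted intervention, with no exogeneity assumption.

The price is a reliance on smoothness. Outcomes must be continuous and accurately measured, so the results do not apply directly to the coarse survey outcomes in HL's application. Links that depend discontinuously on exact productivities or realized outcomes can violate Assumption 2. Finally, the estimator is analyzed for fixed $n$ and treats every facet separately, so its constants and computational cost grow quickly with group size. Pooling ties efficiently in large networks remains open.

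## Appendix A: Proofs

### A.1 Proof of Proposition 1

We have $\partial U_i/\partial y_i=\alpha_i-T_i(y)$, and $T_i$ increases in $y_i$ with slope at least $1/2$. Utility is thus strictly concave in $y_i$, and the equilibria are the solutions of $T(y)=\alpha$.

Let $\eta=1-2\max_i\sum_jc_{ij}>0$. Consider a matrix $W$ with $W_{ij}=-w_{ij}$ and $W_{ii}=1+\sum_jw_{ij}$, where $w_{ij}\ge-c_{ij}$. It satisfies $W_{ii}-\sum_{j\neq i}|W_{ij}|\ge\eta$, and so $\|Wh\|_\infty\ge\eta\|h\|_\infty$. Shrinking all $w_{ij}$ to zero preserves this bound, so $\det W>0$. Every $J_{\mathcal C}(y)$ has this form.

Taking the $w_{ij}$ to be difference quotients of $\phi_{ij}$ gives $\|T(y)-T(z)\|_\infty\ge\eta\|y-z\|_\infty$. Hence $T$ is injective with closed range. Its range is open by invariance of domain, and therefore equals $\mathbb R^n$. ∎

### A.2 Proof of Proposition 2

The proof does not use the product form of $\phi_{ij}$. Equivalent pairs have the same density (2) almost everywhere. By continuity, their densities agree on every cell, and so do the one-sided limits of the densities and their gradients on facets.

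**Step 1: We show that $\tilde Q=Q$.**

At a point of a facet, differentiating (2) gives
$$
\nabla\log p_\pm=J_\pm^\top\nabla\log f(T(y)\mid x)+\nabla\log\det J_\pm . \tag{A.1}
$$
Since $J_+^\top=Q^\top J_-^\top$, we can eliminate $f$:
$$
\nabla\log p_+-Q^\top\nabla\log p_-=R(y),\qquad R:=\nabla\log\det J_+-Q^\top\nabla\log\det J_- .
$$
The same equation holds for the competing pair. Subtracting,
$$
(\tilde Q-Q)^\top\nabla\log p_-(y\mid x)=R(y)-\tilde R(y). \tag{A.2}
$$

Suppose that Assumption 3(ii) holds, and take $y$ in the dense set. The objects $J_-,Q,\tilde Q,R,\tilde R$ do not depend on $x$ and are unchanged when $y$ is replaced by $y+s\mathbf 1$. By (A.1), the vectors $\nabla\log p_-(y+s\mathbf 1\mid x)$ are an invertible affine image of those in Assumption 3(ii), so they lie in no affine hyperplane. By (A.2), each column of $\tilde Q-Q$ has a constant inner product with them. Every column is therefore zero. Continuity extends this to the closed facet.

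Suppose instead that Assumption 3(i) holds. The Jacobians are constant on cells, so $R=\tilde R=0$. By (3), $\tilde Q-Q=z\nu^\top$ for the constant vector $z=\tilde q-q$. Since
$$
1+\nu^\top q=\det Q=p_+/p_-=\det\tilde Q=1+\nu^\top\tilde q,
$$
the vector $z$ is tangent to the facet. Equation (A.2) gives $z^\top\nabla p_-=0$ throughout the facet. If $z\ne0$, then $f(J_-y\mid x)$ is constant along a segment for every $x$, which is excluded. Hence $\tilde Q=Q$.

**Step 2: We construct $B(y)$.**

By Step 1, $\tilde J_+J_+^{-1}=\tilde J_-J_-^{-1}$ on every closed facet. The cells whose closures contain a given $y$ correspond to the ways of breaking the ties in $y$. Any two are connected by swaps of consecutive tied individuals, and each swap crosses a facet whose closure contains $y$. Thus $\tilde J_{\mathcal C}(y)J_{\mathcal C}(y)^{-1}$ is the same matrix $B(y)$ for all these cells.

For any $h$, the points $y+th$ with small $t>0$ lie in the closure of one of these cells. This proves (4). Taking $h=\mathbf 1$ gives $B(y)\mathbf 1=\mathbf 1$. ∎

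### A.3 Proof of Proposition 3

Let $b=(\beta^h+\beta^l)/2$ and $d=(\beta^h-\beta^l)/2\ne0$. Define $\tilde b$ and $\tilde d$ likewise, allowing $\tilde d=0$.

The functions $h_i$ and $|h_i-h_j|$, for $i<j$, are linearly independent, because each absolute value has its kink on a different hyperplane. We may therefore match their coefficients in (4).

**Step 1: We identify $G$, $\beta^l$, and $\beta^h$.**

At $y=0$,
$$
DT_i(0;h)=h_i-\sum_jg_{ij}\{b(h_j-h_i)+d|h_j-h_i|\}.
$$
Fix any $k$, and let $\pi^\top$ be row $k$ of $B(0)$, so that $\sum_i\pi_i=1$. If $m,j\ne k$ are distinct, $|h_m-h_j|$ does not appear in $D\tilde T_k$. Hence
$$
\pi_mg_{mj}+\pi_jg_{jm}=0\qquad(m,j\neq k). \tag{A.3}
$$
For $m\ne k$, the coefficients of $|h_k-h_m|$ and $h_m$ give
$$
d(\pi_kg_{km}+\pi_mg_{mk})=\tilde d\,\tilde g_{km}, \tag{A.4}
$$
$$
\pi_m\Big(1+b\sum_jg_{mj}\Big)-b\sum_{j\ne k}\pi_jg_{jm}-b\pi_kg_{km}=-\tilde b\,\tilde g_{km}. \tag{A.5}
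$$
In (A.5), substitute for $\pi_jg_{jm}$ from (A.3) and for $\pi_kg_{km}$ from (A.4). This yields
$$
\Lambda_m\pi_m=\xi\,\tilde g_{km},\qquad\text{where}\quad\Lambda_m=1+2b\sum_jg_{mj},\quad\xi=\frac{b\tilde d}{d}-\tilde b. \tag{A.6}
$$
Assumption 1 gives $\Lambda_m\ge1-2\sum_jc_{mj}>0$. Thus every $\pi_m$ with $m\ne k$ is zero or has the sign of $\xi$. The scalar $\xi$ does not depend on $k$.

Suppose that $\xi\ne0$. Choose distinct $k,m,j$ with $g_{km}>0$ and $g_{mj}>0$. The two terms of (A.3) have the same weak sign, so $\pi_m=0$. Then (A.6) gives $\tilde g_{km}=0$, and (A.4) gives $\pi_k=0$. The remaining entries of $\pi$ share a sign and sum to one, so they are nonnegative. Matching the coefficient of $h_k$ and applying Assumption 1 to both structures,
$$
\frac12<1+\tilde b\sum_i\tilde g_{ki}=-\sum_{i\ne k}\pi_i\,b\,g_{ik}\le\sum_{i\ne k}\pi_ic_{ik}<\frac12 .
$$
This contradiction shows that $\xi=0$.

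By (A.6), $\pi=e_k$ for every $k$, so $B(0)=I$. Equations (A.4) and (A.5) now read
$$
\tilde d\,\tilde G=d\,G,\qquad\tilde b\,\tilde G=b\,G. \tag{A.7}
$$
Since $dG\neq0$, the matrix $\tilde G$ is a positive multiple of $G$. Rescaling $\tilde\phi$, we may take $\tilde G=G$. This completes the proof for the HL model.

**Step 2: We identify $\phi$.**

Let $k$ have a friend of a friend. Fix $t\ne0$, and take $y=-te_k$. Then, for $m\ne k$,
$$
DT_k(y;h)=h_k-\phi'(t)\sum_jg_{kj}(h_j-h_k),
$$
$$
DT_m(y;h)=h_m-g_{mk}\phi'(-t)(h_k-h_m)-\sum_{j\ne k}g_{mj}\{b(h_j-h_m)+d|h_j-h_m|\}.
$$
Let $\pi^\top$ be row $k$ of $B(y)$. Since $D\tilde T_k(y;h)$ is linear in $h$, (A.3) holds again. Matching the coefficient of $h_m$ and using (A.3),
$$
\Big(1+g_{mk}\phi'(-t)+2b\sum_{j\ne k}g_{mj}\Big)\pi_m=g_{km}\,\zeta,\qquad\zeta=\pi_k\phi'(t)-\tilde\phi'(t). \tag{A.8}
$$
The factor in parentheses is positive by Assumption 1. Thus all $\pi_m$ with $m\ne k$ have the same weak sign.

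Choose a friend $m$ of $k$ who has a friend $j\ne k$. Equation (A.3) forces $\pi_m=0$, and then (A.8) forces $\zeta=0$. It follows from (A.8) and $\sum_i\pi_i=1$ that $\pi=e_k$, and so $\tilde\phi'(t)=\phi'(t)$.

This holds for every $t\ne0$, and both functions are continuous and vanish at zero. Hence $\tilde\phi=\phi$. Finally, the distribution of $\alpha=T(y)$ is identified because $T$ is. ∎

### A.4 Proof of Proposition 4

(i) Both $T$ and $\tilde T$ are twice continuously differentiable diffeomorphisms. The vector $\tilde\alpha=\tilde T(T^{-1}(\alpha))$ therefore satisfies Assumption 2. Under $\tilde T$ it produces the same outcomes as $\alpha$ does under $T$.

(ii) By part (i), we may assume $d\ne0$ and $G\ne0$. Fix a small $\xi$. For each $k$, define row $\pi^\top$ of a matrix $B$ by
$$
\pi_m=\pi_k\,\frac{\xi g_{km}}{\Lambda_m-\xi g_{mk}}\quad(m\ne k),\qquad\sum_i\pi_i=1.
$$
Set $\tilde d=d$, $\tilde b=b-\xi$, and
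$$
\tilde g_{km}=\pi_kg_{km}+\pi_mg_{mk}=\frac{\pi_kg_{km}\Lambda_m}{\Lambda_m-\xi g_{mk}} .
$$
For small $\xi$, the matrix $B$ is invertible, $\tilde G$ is nonnegative and nonzero, and Assumption 1 holds.

Equations (A.4) and (A.6) hold by construction. If $m\ne k$ and $\pi_m\ne0$, then $m$ is a friend of $k$ and so has no friend other than $k$. Both terms of (A.3) therefore vanish, and (A.5) follows. The coefficient of $h_k$ also matches, because $\tilde T_k$ and $\pi^\top T$ both equal one at $\mathbf 1$.

Thus $\tilde T=BT$, and $\tilde\alpha=B\alpha$ gives an equivalent pair. Different values of $\xi$ give different ratios $\tilde b/\tilde d$, and hence different structures. ∎

### A.5 Proof of Proposition 5

Fix $t\ne0$ and let $\pi^\top$ be row $k$ of $B(-te_k)$. The function $D\tilde T_k(-te_k;h)$ is linear in $h$. Matching the coefficient of $|h_i-h_j|$ in (4) gives $\pi_id_{ij}+\pi_jd_{ji}=0$ for all $i,j\ne k$.

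The spanning condition implies $\pi_i=0$ for $i\ne k$, so $\pi=e_k$. Matching the coefficient of $h_j$ gives $\tilde\phi_{kj}'(t)=\phi_{kj}'(t)$. Integrating from zero completes the proof. ∎

### A.6 Proof of Proposition 6

Let $(\tilde T,\tilde f,\tilde\tau)$ generate the same data. Positivity of the densities implies that $\tau$ and $\tilde\tau$ have the same range. Thus $\kappa=\tilde\tau^{-1}\circ\tau$ is an increasing, twice continuously differentiable diffeomorphism of $\mathbb R$. The map
$$
S(y)=\tilde T(\kappa(y_1),\dots,\kappa(y_n))
$$
sends the true outcome vector to a vector with density $\tilde f$, and it is smooth on the same cells as $T$.

In Appendix A.2, translation invariance was used only to vary $s$ and to obtain $B(y)\mathbf 1=\mathbf 1$. Since $s=0$ now suffices, that argument gives $DS(y;h)=B(y)DT(y;h)$.

At zero, $DS(0;h)=\kappa'(0)D\tilde T(0;h)$. Hence (4) holds there with the matrix $B(0)/\kappa'(0)$, and taking $h=\mathbf 1$ shows that its rows sum to one. Step 1 of Appendix A.3 gives (A.7), which is the first claim.

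Within the HL model we now have $\tilde T=T$. Choose a sign of $t$ for which $\beta=\phi'(t)\neq0$, and take $y=s\mathbf 1-te_k$, where $k$ has a friend of a friend. Then
$$
DS_k(y;h)=\kappa'(s-t)\Big(1+\beta\sum_jg_{kj}\Big)h_k-\kappa'(s)\beta\sum_jg_{kj}h_j .
$$
Equations (A.3) and (A.8) hold with $\zeta=\beta\{\pi_k-\kappa'(s)\}$. As before, they force $\zeta=0$ and $\pi_m=0$ for $m\ne k$. The coefficient of $h_k$ gives $\pi_k=\kappa'(s-t)$.

Thus $\kappa'(s)=\kappa'(s-t)$ for all $s$ and all $t$ of one sign, so $\kappa$ is affine. ∎

### A.7 Proof of Proposition 7(i)

Below, $C$ denotes constants that do not depend on $M$. The bandwidth is $\sigma=M^{-1/(2r+1)}$, so $\epsilon_M=\sigma^{r-1}$.

**Step 1: We estimate integrals over a facet.**

Fix a facet $F$ with adjacent cells $\mathcal C_\pm$. Let $v_\pm$ be the indicator vector of the individuals ranked at or above the higher of $i$ and $j$ in $\mathcal C_\pm$. Then $\nu^\top v_\pm=\pm1$. Each $y\in\mathcal C_\pm$ is uniquely $z+tv_\pm$, with $z\in F$ and $t=|y_j-y_i|$. Normalize surface measure on $F$ so that $dy=dz\,dt$.

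Let $\chi(z)$ be the product of the hyperbolic tangents of the other $n-2$ consecutive gaps. It is positive on $F$ and vanishes on its boundary. For $\omega\in\mathbb R^n$, define
$$
\psi_\omega(z)=\chi(z)e^{\mathrm i\omega^\top z},\qquad A_\pm=\int_F\chi\,p_\pm\,dz,\qquad\Gamma_\pm(\omega)=\int_F\psi_\omega\nabla p_\pm\,dz .
$$

For $\ell\in\{0,1\}$, take a bounded kernel $K_\ell$ supported on $[0,1]$ with $\int K_\ell(t)t^{\ell'}dt=\mathbb 1\{\ell'=\ell\}$ for $\ell'=0,\dots,r-1$. For a bounded function $u$ on $F$, set
$$
\hat E^\pm_\ell[u]=\frac1{M\sigma^{1+\ell}}\sum u(z)K_\ell(t/\sigma),
$$
where the sum runs over the observations $z+tv_\pm$ in $\mathcal C_\pm$.

By Assumption 4, the function $t\mapsto\int_Fu(z)p(z+tv_\pm)\,dz$ and its first $r$ derivatives are bounded by $C\|u\|_\infty$. Taylor's theorem shows that $\hat E^\pm_\ell[u]$ estimates its $\ell$-th derivative at $0+$ with bias at most $C\|u\|_\infty\sigma^{r-\ell}$. The variance is at most $C\|u\|_\infty^2/(M\sigma^{1+2\ell})$. The root mean squared error is thus at most $C\|u\|_\infty\epsilon_M$.

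Estimate $A_\pm$ by $\hat E_0^\pm[\chi]$ and $v_\pm^\top\Gamma_\pm(\omega)$ by $\hat E_1^\pm[\psi_\omega]$. For $v$ in a basis of the tangent space of $F$, integration by parts gives
$$
v^\top\Gamma_\pm(\omega)=-\int_F(\partial_v\psi_\omega)\,p_\pm\,dz,
$$
which we estimate by $-\hat E_0^\pm[\partial_v\psi_\omega]$. These components determine $\hat\Gamma_\pm(\omega)$.

Let $\|\cdot\|_\gamma$ be the $L^2$ norm in $\omega$ under the standard normal distribution. Since $\|\partial_v\psi_\omega\|_\infty\le C(1+\|\omega\|)$,
$$
|\hat A_\pm-A_\pm|+\|\hat\Gamma_\pm-\Gamma_\pm\|_\gamma=O_p(\epsilon_M). \tag{A.9}
$$

**Step 2: We estimate $Q$.**

Let $\rho=\det Q$. Equation (2) gives $p_+=\rho p_-$ and $\nabla p_+=\rho Q^\top\nabla p_-$. Hence $\rho=A_+/A_-$, and $q$ solves
$$
\nu^\top q=\rho-1,\qquad q^\top\Gamma_-=v_+^\top(\Gamma_+/\rho-\Gamma_-). \tag{A.10}
$$

The linear map $q\mapsto(\nu^\top q,q^\top\Gamma_-)$ is injective. Indeed, a vector $v$ in its kernel is tangent to $F$. Uniqueness of the Fourier transform gives $v^\top\nabla p_-=0$ on $F$, and Assumption 3(i) gives $v=0$.

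Let $\hat q$ be the least squares solution of the sample version of (A.10), using $\|\cdot\|_\gamma$ for the second equation, and let $\hat Q_F=I+\hat q\nu^\top$. Injectivity and (A.9) imply $\hat Q_F-Q_F=O_p(\epsilon_M)$.

**Step 3: We recover $\theta$.**

Let $\Delta(\tilde\theta)$ be the criterion in (5) with the true matrices $Q_F$. The two criteria differ by $O_p(\epsilon_M)$ uniformly on $\Theta$, and $\Delta(\theta)=0$. Hence $\Delta(\hat\theta)=O_p(\epsilon_M)$. It remains to show that
$$
\|\tilde\theta-\theta\|\le C\Delta(\tilde\theta)\quad\text{on }\Theta. \tag{A.11}
$$

For adjacent cells, $\tilde J_+J_+^{-1}-\tilde J_-J_-^{-1}=(\tilde J_+-\tilde J_-Q)J_+^{-1}$. Let $B=\tilde J_{\mathcal C}J_{\mathcal C}^{-1}$ for one cell. Then $B\mathbf 1=\mathbf 1$, and $\tilde T-BT$ has slopes of order $\Delta$ on every cell. By equivalence of norms in finite dimension, its coefficients on the functions $h_i$ and $|h_i-h_j|$ are $O(\Delta)$.

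If $\Delta(\tilde\theta)=0$, Step 1 of Appendix A.3 gives $\tilde\theta=\theta$. By compactness, it therefore suffices to prove (A.11) near $\theta$. There we may normalize $\tilde d=d$, with $\tilde G$ nonnegative and close to $G$.

Equations (A.3)–(A.6) hold up to errors $O(\Delta)$. For distinct $k,m,j$ with $g_{km}g_{mj}>0$, substituting (A.6) into (A.3) gives
$$
\xi\Big(\frac{\tilde g_{km}g_{mj}}{\Lambda_m}+\frac{\tilde g_{kj}g_{jm}}{\Lambda_j}\Big)=O(\Delta).
$$
The factor in parentheses is bounded away from zero, so $\xi=O(\Delta)$. Then (A.6) gives $B=I+O(\Delta)$, which proves (A.11).

Finally, consider a sequence $(\theta_M,f_M)$. The constants in Step 1 depend on the pair only through $L$ and $\Theta$. By dominated convergence, $A_\pm$ and the tangential components of $\Gamma_-$ converge, while the remaining component stays bounded. The linear map in Step 2 thus remains uniformly injective. In Step 3, $\Delta$ is jointly continuous in $(\tilde\theta,\theta)$, and the local constants are uniform near $\theta$. The bound therefore holds along the sequence. ∎

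### A.8 Proof of Proposition 7(ii)

We use the two-point method (Tsybakov, 2009, Chapter 2). Let $\sigma=M^{-1/(2r+1)}$ and $\epsilon=c_0\sigma^{r-1}$, for a small constant $c_0$. Obtain $\theta_M$ by adding $\epsilon$ to both $\beta^l$ and $\beta^h$. Its map is $T_\epsilon=T+\epsilon(I-G)$.

**Step 1: A kinked density matches the data exactly.**

By permutation symmetry, each of $T$ and $T_\epsilon$ has the same Jacobian determinant on all cells. If $\alpha$ has density $f_0$, then $T_\epsilon(T^{-1}(\alpha))$ has the continuous density
$$
f^*(a)=\lambda_\epsilon f_0\big(a-\epsilon(I-G)T_\epsilon^{-1}(a)\big),\qquad\lambda_\epsilon=1+O(\epsilon).
$$
The pairs $(T,f_0)$ and $(T_\epsilon,f^*)$ generate the same distribution of outcomes.

Let $u=(f^*-f_0)/\epsilon$, which is continuous and integrates to zero. On each cone $T_\epsilon(\mathcal C)$, the map $T_\epsilon^{-1}$ is linear with uniformly bounded norm. Derivatives of $f_0$ of order $\ell$ are bounded by $C(1+\|a\|)^{-\ell}f_0(a)$. The mean value theorem then shows that $u$ and its first two derivatives are bounded by $Cf_0$ on each cone, uniformly for small $\epsilon$.

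**Step 2: We smooth the kinks.**

Let $Z$ be standard normal in $\mathbb R^n$. Define $u_\sigma(a)=\mathbb E\,u(a+\sigma Z)$ and $f_M=f_0+\epsilon u_\sigma$. We repeatedly use the inequality
$$
f_0(a+v)\le C(1+\|v\|)^{n+1}f_0(a).
$$
It gives $|u_\sigma|\le Cf_0$. For $1\le\ell\le r$, placing one derivative on $u$ and the rest on the normal density bounds the derivatives of $u_\sigma$ of order $\ell$ by $C\sigma^{1-\ell}f_0$.

Hence, for large $M$, $f_M$ is a positive density satisfying Assumption 4 with a fixed $L$, and $f_M\to f_0$ uniformly. Both $f_M$ and $f_0$ are analytic and vanish at infinity, so neither is constant on a segment.

**Step 3: The smoothing cannot be reliably detected.**

The boundaries of the cones lie in a bounded number of hyperplanes. Let $\delta(a)$ be the distance from $a$ to their union.

On the event $\sigma\|Z\|<\delta(a)$, expand $u$ to second order. The linear term has mean zero by symmetry. On the complement, use the gradient bound, the Cauchy–Schwarz inequality, and $\Pr(\|Z\|\ge t)\le Ce^{-t^2/4}$. Together these give
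$$
|u_\sigma(a)-u(a)|\le Cf_0(a)\big\{\sigma^2+\sigma e^{-\delta(a)^2/(8\sigma^2)}\big\}.
$$
The one-dimensional marginals of $f_0$ are bounded, so $\int f_0\,e^{-\delta^2/(4\sigma^2)}\le C\sigma$. Since $f^*\ge f_0/2$ for large $M$,
$$
\int\frac{(f_M-f^*)^2}{f^*}\le C\epsilon^2\sigma^3=\frac{Cc_0^2}{M}.
$$

The $\chi^2$ divergence is unchanged by the bijection $T_\epsilon^{-1}$. For samples of size $M$ it is therefore at most $e^{Cc_0^2}-1$. For small $c_0$, the total variation distance is at most $1/2$, and any test between the two pairs errs with probability at least $1/4$ under one of them.

An estimator defines such a test by selecting the closer parameter. Since $\|\theta_M-\theta\|$ is a fixed positive multiple of $\epsilon_M$, the claim follows. ∎
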